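# Worst-Case and Typical Recoverability in Underdetermined Blind Source Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how much typical recoverability by $l^1$-norm minimization is forced by worst-case recoverability. Let the mixing matrix be $n\times m$ of rank $n$, let $r=m-n\ge1$, and suppose that all source vectors with $k$ nonzero entries are recoverable. We prove that a vector with $j$ nonzero entries, having uniformly random positions and signs, is unrecoverable with probability at most $200\sqrt{j(j+r\Lambda)/(km)}$, where $\Lambda=O(\log m\log\log m)$. No coherence or stability condition is needed. We then construct nearly extremal matrices. If $n\ge C_0k\log(em/k)$, the smallest possible sparsity at which the probability of recoverability falls below $1/2$ is $\max\{m/r,\min\{\sqrt{km},km/r\}\}$. This holds within a constant factor when $r\le\sqrt{km}/\Lambda$, and within a factor $O(\Lambda)$ otherwise. Finally, for every $k$, there are matrices with unnormalized columns for which the probability is one at sparsity $k$ and arbitrarily small at sparsity $k+1$.**

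***Index Terms*—Blind source separation (BSS), $l^1$-norm, Lewis weights, probability, recoverability, sparse representation.**

## I. Introduction

In the two-stage approach to underdetermined blind source separation (BSS), the mixing matrix $\mathbf A\in R^{n\times m}$ is identified first. Each source vector $\mathbf s^*$ is then estimated by solving

$$\min\|\mathbf s\|_1\quad\text{s.t. }\mathbf{As}=\mathbf{As}^*.\tag{1}$$

We call $\mathbf s^*$ *recoverable* if it is the unique solution of (1). Throughout, $\mathbf A$ has rank $n$, and $r=m-n\ge1$ is the excess of sources over sensors.

Recoverability depends only on the sign vector of $\mathbf s^*$. Li, Amari, Cichocki, Ho, and Xie [1] therefore measured the performance of a given matrix by $p_j$, the fraction of recoverable sign vectors among those with $j$ nonzero entries (see also [2]). The proof of their Theorem 2 shows that $p_j$ is nonincreasing, but gives no limit on how fast it can fall.

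We ask how far that statement can be improved. Classical guarantees [3], [4] have the form $p_k=1$, whereas a random source is usually recovered up to the sparsity

$$J(\mathbf A)=\max\{j:p_j\ge1/2\}.$$

If all we know is that $p_k=1$, how large must $J(\mathbf A)$ be?

Earlier comparisons of worst-case and typical recovery use additional structure. For Gaussian matrices, there are the strong and weak thresholds of Donoho and Tanner [5] and the phase transition theory of [6]. For fixed matrices, Tropp [7] and Candès and Plan [8] treat random supports under bounds on the coherence and the spectral norm. A recent result [9] covers randomly subsampled unitary matrices with small entries. Geometrically, $p_k=1$ is the neighborliness of a centrally symmetric polytope, whose face numbers are surveyed in [10]. Without additional structure, monotonicity gives $J\ge k$, and an elementary first-moment argument gives $J\ge\lfloor m/(4r)\rfloor$. We know of no earlier bound that exceeds the larger of these by an unbounded factor.

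The main contribution of this paper is such a bound, together with examples showing that it is nearly optimal. For instance, if $k=r=\sqrt m$, both elementary bounds have order $m^{1/2}$, while the true minimum of $J$ has order $m^{3/4}$. The difficulty is that $p_k=1$ allows a sparse vector to be arbitrarily close to failure, so additional sources cannot simply be treated as a perturbation.

Section II fixes notation. Section III presents the bound for an arbitrary matrix, and Section IV presents the constructions. Examples follow in Section V and open problems in Section VI. Proofs are given in the appendices.

## II. Recoverability Condition

Let $N$ be the null space of $\mathbf A$, so that $\dim N=r$. For $\mathbf t\in\{0,\pm1\}^m$, define the convex function

$$u_{\mathbf t}(\mathbf v)=\sum_{i:t_i=0}|v_i|-\sum_i t_iv_i=\|\mathbf v\|_1-2\sum_{i:t_iv_i>0}|v_i|.$$

By [1, Theorem 1], $\mathbf t$ is recoverable if and only if $u_{\mathbf t}>0$ on $N\setminus\{\mathbf 0\}$. Hence $p_k=1$ if and only if

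$$2\|\mathbf v_S\|_1<\|\mathbf v\|_1\quad\text{for all }\mathbf v\in N\setminus\{\mathbf 0\},\ |S|\le k,\tag{2}$$

where $\mathbf v_S$ is the restriction of $\mathbf v$ to $S$.

Write $\mathbf c\preceq\mathbf t$ if $\mathbf t$ agrees with $\mathbf c$ on the support of $\mathbf c$. In that case,

$$u_{\mathbf c}(\mathbf v)-2\|\mathbf v_{\operatorname{supp}\mathbf t\setminus\operatorname{supp}\mathbf c}\|_1\le u_{\mathbf t}(\mathbf v)\le u_{\mathbf c}(\mathbf v).\tag{3}$$

A recoverable $\mathbf t$ has a *certificate* (cf. [11]): a vector $\mathbf y\perp N$ with $y_i=t_i$ on the support and $|y_i|<1$ elsewhere. Indeed, by compactness, $(1-a)\sum_{t_i=0}|v_i|-\sum t_iv_i\ge0$ on $N$ for some $a\in(0,1)$, and the Hahn–Banach theorem supplies $\mathbf y$. Adding $\mathbf y^T\mathbf v=0$ to $u_{\mathbf t}(\mathbf v)$ gives

$$u_{\mathbf t}(\mathbf v)\ge\sum_i(1-|y_i|)|v_i|,\qquad\mathbf v\in N.\tag{4}$$

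A random sign vector has *rate* $\varepsilon$ if its entries are independent and equal $1,-1,0$ with probabilities $\varepsilon/2,\varepsilon/2,1-\varepsilon$. Let $Q(\varepsilon)$ be the probability that it is recoverable. A binomial variable with integer mean $j$ has median $j$ [12]. Since $p_j$ is nonincreasing,

$$p_j\le2Q(j/m),\qquad 1-p_j\le2\bigl(1-Q(j/m)\bigr).\tag{5}$$

Logarithms are natural, and

$$\Lambda=\log(2m)\,\bigl(1+\log\log(2m)\bigr).$$

## III. Probability Inequality for an Arbitrary Mixing Matrix

*Theorem 1:* Let $1\le j\le m$.

1) For every mixing matrix, $1-p_j\le2jr/m$.

2) If $p_k=1$ for some $k\ge1$, then

$$1-p_j\le200\sqrt{\frac{j\,(j+r\Lambda)}{km}}.\tag{6}$$

Part 1) is the elementary bound mentioned above, and part 2) is the main result. To prove it, we extract from a random sign vector a small part to which the hypothesis $p_k=1$ can be applied.

A *core map* assigns to each sign vector $\mathbf t$ a sign vector $\mathbf c(\mathbf t)\preceq\mathbf t$ with at most $k/2$ nonzero entries, such that $\mathbf c(-\mathbf t)=-\mathbf c(\mathbf t)$. An individual core may be close to failure. The first lemma shows that a random core has some margin at most coordinates, however the core is selected.

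*Lemma 1:* Suppose that $p_k=1$, that $\mathbf c$ is a core map, and that $\mathbf t$ has rate $\varepsilon\in(0,1/2)$. There are vectors $\boldsymbol\mu(\mathbf t)\in[0,1]^m$, positive outside the support of $\mathbf c(\mathbf t)$, such that

$$u_{\mathbf c(\mathbf t)}(\mathbf v)\ge\sum_i\mu_i(\mathbf t)|v_i|\quad\text{for all }\mathbf v\in N,\tag{7}$$

$$P\{\mu_i(\mathbf t)\le\tau\}\le6\tau\quad\text{for all }i\text{ and all }\tau\ge\varepsilon.\tag{8}$$

For a recoverable sign vector $\mathbf c$ and an index set $W$, define the *risk*

$$\rho_{\mathbf c}(W)=E_T\sup_{\mathbf v\in N\setminus\{\mathbf 0\}}\frac{\|\mathbf v_{T\cap W}\|_1}{u_{\mathbf c}(\mathbf v)}.$$

Here $T$ is a new random set containing each index independently with probability $\varepsilon$. By (3), small risk means that activating random sources in $W$ is unlikely to destroy recoverability.

*Lemma 2:* Under the assumptions of Lemma 1, let $\varepsilon\ge1/m$ and $0<\gamma\le1$. There are index sets $W(\mathbf t)$ such that

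$$\rho_{\mathbf c(\mathbf t)}(W(\mathbf t))\le5\gamma\ \text{ for all }\mathbf t,\qquad E|W(\mathbf t)^c|\le\frac{17(\varepsilon m+r\Lambda)}{\gamma}.$$

The lemmas are proved in Appendices I and II. Theorem 1 is proved in Appendix III, by inspecting entries of $\mathbf t$ one at a time until the remaining indexes have small risk. The inspection order guarantees that at most $2|W(\mathbf t)^c|$ entries are examined. On average, only a fraction $\varepsilon$ of these are nonzero, so the core stays small.

*Remark 1:* Several tools come from earlier work. Lemma 1 uses the tensorization of maximal correlation [13]. Lemma 2 uses Lewis weights [14], their monotonicity [15], and the projection argument for sampling subspaces of $l^1$ [15], [16]. The inspection order is inspired by primal–dual covering algorithms [17].

## IV. Mixing Matrices With Low Typical Recoverability

The first construction makes typical recovery fail just beyond the sparsity $km/r$.

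*Theorem 2:* Let $1\le k\le n<m$, and suppose that

$$\eta=520\sqrt{k\log(em/k)/n}\le1.$$

There is an $n\times m$ matrix of rank $n$ with $p_k=1$ and the following property. If $\mathbf t$ has more than $(1+\eta)k$ nonzero entries among its first $r$ entries, then $u_{\mathbf t}(\mathbf v)<0$ for some $\mathbf v\in N$. In particular, if $\eta k<1$, then $p_{k+1}\le(k+1)n/m$.

The proof is in Appendix IV. It places coordinate vectors next to Gaussian columns, and the columns are not normalized. Lecué and Mendelson [18] used spiky columns in a related way to make (1) fail.

The next theorem covers all values of $r$ and uses unit-norm columns, as in the examples of [1]. Put

$$\Phi=\max\left\{\frac mr,\ \min\left\{\sqrt{km},\ \frac{km}{r}\right\}\right\}.$$

*Theorem 3:* There are absolute constants $C_0,C$ with the following property. If $1\le k\le n<m$ and $n\ge C_0k\log(em/k)$, then some $n\times m$ matrix of rank $n$ with unit-norm columns has $p_k=1$ and $J(\mathbf A)\le C\Phi$.

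The proof is in Appendix V. For $k\ge2$, the assumption on $n$ is necessary for $p_k=1$, apart from the value of $C_0$ [10, Theorem 3.1].

*Corollary 1:* Under the assumptions of Theorem 3, let $J^*$ be the minimum of $J(\mathbf A)$ over all $n\times m$ matrices of rank $n$ with $p_k=1$. For an absolute constant $c>0$,

$$c\max\left\{k,\ \frac mr,\ \min\left\{\sqrt{km},\ \frac{km}{r\Lambda}\right\}\right\}\le J^*\le C\Phi.\tag{9}$$

The same bounds hold if the columns must have unit norm.

For the lower bound, choose $j$ so that one of the bounds in Theorem 1 is at most $1/2$, and use $J\ge k\ge1$ to absorb rounding. There are three cases.

Case i) $r\le\sqrt{m/k}$. Then $J^*$ has order $m/r$, so the hypothesis $p_k=1$ does not improve the order of the elementary bound.

Case ii) $\sqrt{m/k}\le r\le\sqrt{km}$. Then $\Phi=\sqrt{km}$, which does not depend on $r$. This is the exact order of $J^*$ whenever $r\le\sqrt{km}/\Lambda$.

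Case iii) $r\ge\sqrt{km}$. Then $J^*$ equals $km/r$ within a factor $O(\Lambda)$.

*Remark 2:* The constants have not been optimized. When $r\ge m/\Lambda$, inequality (6) adds nothing to $J\ge k$.

## V. Examples

*Example 1:* Let $k=r=\lfloor\sqrt m\rfloor$ and $m\to\infty$. By (6), every matrix with $p_k=1$ has $p_j\to1$ whenever $j=o(m^{3/4})$. By Theorem 3, the exponent $3/4$ cannot be increased.

*Example 2:* Fix $k$, take $n=\lceil521^2k^3\log(em/k)\rceil$, and let $m\to\infty$. Theorem 2 gives matrices with $p_k=1$ and $p_{k+1}\to0$. Thus no positive lower bound on $p_{k+1}$ follows from $p_k=1$ without reference to the dimensions.

*Example 3:* Let $N$ be the column space of an $m\times r$ regression design of rank $r$. Recoverability of $\mathbf s^*$ means that least-absolute-deviation regression returns the true coefficients when the responses contain the gross errors $\mathbf s^*$ [19]. Suppose that a design tolerates any $k$ gross errors. By (6), with probability tending to one it also tolerates $o(\min\{\sqrt{km},km/(r\Lambda)\})$ errors with random positions and signs and arbitrary magnitudes.

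## VI. Concluding Remarks

We have quantified how early the nonincreasing sequence $p_j$ of [1] can fall once $p_k=1$ is known. For $n\ge C_0k\log(em/k)$, the answer is determined within a constant factor when $r\le\sqrt{km}/\Lambda$, and within $O(\log m\log\log m)$ for all $r$.

Two questions remain open: 1) whether the factor $\Lambda$ can be removed from (6); and 2) whether a similar bound holds when the support is random but the signs are chosen by an adversary.

## Appendix I: Proof of Lemma 1

For each sign vector $\mathbf d$ with at most $k$ nonzero entries, choose a certificate $\mathbf y(\mathbf d)$, with $\mathbf y(-\mathbf d)=-\mathbf y(\mathbf d)$.

Construct $(\mathbf t,\mathbf t')$ with independent coordinate pairs. Each of $(\pm1,0)$ and $(0,\pm1)$ has probability $\varepsilon/2$, and $(0,0)$ has probability $1-2\varepsilon$. The two vectors are exchangeable, have rate $\varepsilon$, and have disjoint supports. Define

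$$\mathbf Y=\mathbf y\bigl(\mathbf c(\mathbf t)+\mathbf c(\mathbf t')\bigr),\qquad\bar{\mathbf y}(\mathbf t)=E[\mathbf Y\mid\mathbf t],\qquad\mu_i(\mathbf t)=1-|\bar y_i(\mathbf t)|.$$

The vector $\bar{\mathbf y}(\mathbf t)$ is orthogonal to $N$ and agrees with $\mathbf c(\mathbf t)$ on its support. At any other index, $|Y_i|<1$ whenever $t_i'=0$, which has positive conditional probability. So $\bar{\mathbf y}(\mathbf t)$ is a certificate of $\mathbf c(\mathbf t)$, and (7) follows from (4). Moreover, $\bar{\mathbf y}$ is odd, and $E[\mathbf Y\mid\mathbf t']=\bar{\mathbf y}(\mathbf t')$.

Fix $i$ and $\tau\ge\varepsilon$. Let $F=\{\mathbf t:\bar y_i(\mathbf t)\ge1-\tau\}$ and $p=P(F)=P(-F)$. Let $H$ be the event $\{\mathbf t\in F,\ \mathbf t'\in-F\}$. The variables $1-Y_i$ and $1+Y_i$ are nonnegative and sum to $2$, so

$$2P(H)\le E[(1-Y_i)1_{\mathbf t\in F}]+E[(1+Y_i)1_{\mathbf t'\in-F}]\le2\tau p.\tag{10}$$

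For one coordinate, the operator $f\mapsto E[f(t')\mid t]$ has the orthogonal eigenfunctions $1$, $t$, and $|t|-\varepsilon$. Their eigenvalues are $1$, $0$, and $-\varepsilon/(1-\varepsilon)$. Its $m$-fold tensor power therefore has norm at most $2\varepsilon$ on functions of mean zero. Applying this to the centered indicators of $F$ and $-F$ gives

$$P(H)\ge p^2-2\varepsilon p.$$

Together with (10), this yields $p\le\tau+2\varepsilon$. Hence $P\{\mu_i\le\tau\}\le2p\le6\tau$. ∎

## Appendix II: Proof of Lemma 2

*1. Lewis weights.* Parametrize $N$ by $v_i=\mathbf b_i^T\mathbf z$, $\mathbf z\in R^r$. Indexes with $\mathbf b_i=\mathbf 0$ receive weight zero and are omitted from the sums and ratios below.

Call $\boldsymbol\mu\ge0$ *admissible* if the $\mathbf b_i$ with $\mu_i>0$ span $R^r$. For admissible $\boldsymbol\mu$, there is a positive definite $\mathbf M$ with

$$\mathbf M=\sum_i\frac{\mu_i}{\omega_i}\mathbf b_i\mathbf b_i^T,\qquad\omega_i=(\mathbf b_i^T\mathbf M^{-1}\mathbf b_i)^{1/2}.\tag{11}$$

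This is Lewis's theorem [14]. One takes $\mathbf M^{-1}$ to maximize $\frac12\log\det\mathbf X-\sum_i\mu_i(\mathbf b_i^T\mathbf X\mathbf b_i)^{1/2}$ over positive definite $\mathbf X$. Multiplying (11) by $\mathbf M^{-1}$ and taking traces gives $\sum_i\mu_i\omega_i=r$.

Put $K_{il}=\mathbf b_i^T\mathbf M^{-1}\mathbf b_l/\omega_l$. From (11) and the Cauchy–Schwarz inequality,

$$v_i=\sum_lK_{il}\mu_lv_l\ \ (\mathbf v\in N),\qquad|K_{il}|\le\omega_i,\qquad\sum_i\frac{\mu_i}{\omega_i}K_{il}^2=1.\tag{12}$$

If $\boldsymbol\mu'\ge\boldsymbol\mu$, then $\boldsymbol\omega'\le\boldsymbol\omega$. To see this, let $a=\max_i\omega_i'/\omega_i$. Then $\mathbf M'-\mathbf M/a$ is positive semidefinite, so $\omega_i'^2\le a\omega_i^2$ for all $i$. Thus $a^2\le a$. In particular, $\boldsymbol\omega=\boldsymbol\omega(\boldsymbol\mu)$ is unique, and $\boldsymbol\omega(\tau\boldsymbol\mu)=\boldsymbol\omega(\boldsymbol\mu)/\tau$.

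Let $\mathbf w=\boldsymbol\omega(1,\dots,1)$, so that $\sum_iw_i=r$. For $\tau>0$, let $Z=\{i:\mu_i\le\tau\}$ and $\nu_i=\min\{\mu_i,\tau\}$. Using monotonicity twice,

$$\sum_{i\in Z}\mu_i\omega_i(\boldsymbol\mu)\le\sum_{i\in Z}\nu_i\omega_i(\boldsymbol\nu)=r-\sum_{i\notin Z}\tau\omega_i(\boldsymbol\nu)\le\sum_{i\in Z}w_i.\tag{13}$$

*2. Choice of $W$.* Take $\boldsymbol\mu=\boldsymbol\mu(\mathbf t)$ from Lemma 1. It is admissible: a nonzero $\mathbf v\in N$ supported in the support of the core would have $u_{\mathbf c(\mathbf t)}(-\mathbf v)=-u_{\mathbf c(\mathbf t)}(\mathbf v)$, contradicting recoverability.

Set $\tau_0=e\varepsilon/\gamma$ and $\lambda=\log(2m)/\gamma$. If $\tau_0>1$, then $W=\emptyset$ satisfies the lemma. Otherwise, take

$$W=\{i:\ \mu_i\ge\tau_0,\ \ \lambda\omega_i\le\log(\gamma\mu_i/\varepsilon)\}.$$

*3. Risk of $W$.* Fix $\mathbf t$, and let $D=\{\mathbf v\in N:\sum_i\mu_i|v_i|\le1\}$. Let $\xi_i$ be the indicator of $i\in T$, and let $\sigma_i$ be independent uniform signs. On $D$, we have $\varepsilon\sum_{i\in W}|v_i|\le\gamma$. By (7), symmetrization, and the contraction principle [20],

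$$\rho_{\mathbf c(\mathbf t)}(W)\le\gamma+2E\sup_{\mathbf v\in D}\sum_{i\in W}\sigma_i\xi_iv_i\le\gamma+2E\max_l|X_l|,$$

where $X_l=\sum_{i\in W}\sigma_i\xi_iK_{il}$ and the last step uses (12).

For $x>0$, the function $(\cosh x-1)/x^2$ increases, and $\cosh x-1\le xe^x$. By (12) and the definition of $W$,

$$\log Ee^{\pm\lambda X_l}\le\varepsilon\sum_{i\in W}(\cosh\lambda K_{il}-1)\le\lambda\sum_{i\in W}\frac{K_{il}^2}{\omega_i}\,\varepsilon e^{\lambda\omega_i}\le\lambda\gamma.$$

Therefore $E\max_l|X_l|\le(\log(2m)+\lambda\gamma)/\lambda=2\gamma$, and the risk is at most $5\gamma$.

*4. Size of $W^c$.* By (8), the expected number of indexes with $\mu_i<\tau_0$ is at most $6e\varepsilon m/\gamma$. Every other index outside $W$ satisfies $\lambda\mu_i\omega_ih(\mu_i)>1$, where

$$h(\tau)=\frac1{\tau\log(\gamma\tau/\varepsilon)}$$

is decreasing on $[\tau_0,1]$. By (8) and (13), $E\sum_{i:\mu_i\le\tau}\mu_i\omega_i\le6\tau r$ on this interval. Writing $h(\mu_i)=h(1)-\int_{\mu_i}^1h'(\tau)\,d\tau$, we obtain

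$$\begin{aligned}E\sum_{i:\mu_i\ge\tau_0}\mu_i\omega_ih(\mu_i)&\le6r\left[h(1)-\int_{\tau_0}^1\tau h'(\tau)\,d\tau\right]\\&=6r\left[\tau_0h(\tau_0)+\int_{\tau_0}^1h(\tau)\,d\tau\right]\\&=6r\bigl[1+\log\log(\gamma/\varepsilon)\bigr].\end{aligned}$$

Since $\gamma/\varepsilon\le m$, it follows that $E|W^c|\le(6e\varepsilon m+6r\Lambda)/\gamma$. Finally, $6e<17$. ∎

## Appendix III: Proof of Theorem 1

*Part 1).* By (12) with all $\mu_i=1$, we have $|v_i|\le w_i\|\mathbf v\|_1$ on $N$. An unrecoverable vector with support $S$ therefore has $\sum_{i\in S}w_i\ge1/2$. The mean of this sum is $jr/m$, and Markov's inequality gives the claim.

*Part 2).* Let $\varepsilon=j/m$ and $\theta=\varepsilon(\varepsilon m+r\Lambda)/k$, which is the quantity under the root in (6). If $k=1$, part 1) gives $1-p_j\le\min\{1,2\theta\}\le\sqrt{2\theta}$. So we may assume that $k\ge2$ and $\theta<200^{-2}$. Then $\varepsilon\le\sqrt\theta<1/2$. Put $\gamma=2\sqrt\theta$.

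Call $W$ *safe* for $\mathbf c$ if $\rho_{\mathbf c}(W)\le5\gamma$. By (3), a set that is safe for $\mathbf c$ is safe for every $\mathbf c'\preceq\mathbf c$.

Let $\mathbf t$ have rate $\varepsilon$. The following procedure maintains a set $I$ of inspected indexes and loads $\ell_i\in[0,1]$. The vector $\mathbf c$ equals $\mathbf t$ on $I$ and zero elsewhere. Initially, $I=\emptyset$ and all loads are zero.

Step 1. Stop if $\mathbf c$ has $\lfloor k/2\rfloor$ nonzero entries or if $\rho_{\mathbf c}(I^c)\le10\gamma$.

Step 2. Choose a probability vector $\boldsymbol\pi$ on $I^c$ such that $\pi(W)\le1/2$ for every set $W$ that is safe for $\mathbf c$.

Step 3. Add to the loads the largest nonnegative multiple of $\boldsymbol\pi$ that keeps them at most $1$. Choose one $i\in I^c$ with $\ell_i=1$, inspect $t_i$, add $i$ to $I$, and return to Step 1.

*The procedure is well defined.* Suppose that Step 2 were impossible. By the minimax theorem, there would be a random safe set $W$ containing each $i\in I^c$ with probability at least $1/2$. For all $T$ and $\mathbf v$, we would then have

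$$\|\mathbf v_{T\cap I^c}\|_1\le2E_W\|\mathbf v_{T\cap W}\|_1.$$

This gives $\rho_{\mathbf c}(I^c)\le2E_W\rho_{\mathbf c}(W)\le10\gamma$, so the procedure would already have stopped. There are at most $m$ rounds.

Make all choices by fixed rules depending only on $I$, the loads, and the function $\rho_{\mathbf c}$. Since $\rho_{-\mathbf c}=\rho_{\mathbf c}$, the inputs $\mathbf t$ and $-\mathbf t$ lead to the same inspections. Thus the final vector $\mathbf c(\mathbf t)$ defines a core map.

*Few indexes are inspected.* Take $W(\mathbf t)$ from Lemma 2. It is safe for the final core, and hence for the core of every earlier round. At least half of the load added in each round therefore lies in $W(\mathbf t)^c$. At termination,

$$|I|\le\sum_i\ell_i\le2\sum_{i\notin W(\mathbf t)}\ell_i\le2|W(\mathbf t)^c|.\tag{14}$$

This holds for every $\mathbf t$, so no independence between $W(\mathbf t)$ and the inspections is required.

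Each index is selected before its entry is seen. Consequently,

$$E\|\mathbf c(\mathbf t)\|_0=\varepsilon E|I|\le34k\theta/\gamma.$$

Since $\lfloor k/2\rfloor\ge k/3$, the core reaches $\lfloor k/2\rfloor$ nonzero entries with probability at most $102\theta/\gamma$.

*The remaining entries rarely cause failure.* If the core does not reach that size, the procedure stops with $\rho_{\mathbf c}(I^c)\le10\gamma$. Given the inspection history, the entries in $I^c$ are still independent with rate $\varepsilon$. Let $T$ be the set of indexes in $I^c$ at which $\mathbf t$ is nonzero. By (3), failure requires a nonzero $\mathbf v\in N$ with $\|\mathbf v_T\|_1\ge u_{\mathbf c}(\mathbf v)/2$. By Markov's inequality, this has conditional probability at most $20\gamma$.

Altogether,

$$1-Q(\varepsilon)\le20\gamma+102\theta/\gamma=91\sqrt\theta,$$

and (6) follows from (5). ∎

## Appendix IV: Proof of Theorem 2

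Let $L=\log(em/k)$, $\beta=\sqrt{2/\pi}$, and

$$D=\{\mathbf z\in R^r:\|\mathbf z\|_2+\|\mathbf z\|_1/\sqrt k\le1\}.$$

Let $\mathbf g$ be a standard Gaussian vector. Split its entries at the level $s=\sqrt{2L}$ and use $E(|g_i|-s)_+^2\le e^{-s^2/2}$. This gives

$$d:=E\sup_{\mathbf z\in D}\mathbf g^T\mathbf z\le s\sqrt k+\sqrt{re^{-L}}\le3\sqrt{kL}.$$

Let $\mathbf G$ be an $n\times r$ standard Gaussian matrix. Symmetrization and contraction give the first of the following bounds, and Chevet's inequality gives the second [20]:

$$E\sup_D\bigl|\|\mathbf{Gz}\|_1-\beta n\|\mathbf z\|_2\bigr|\le4\sqrt n\,d,\qquad E\sup_D\|\mathbf{Gz}\|_2\le\sqrt n+d.$$

Since $k\le n$, some realization of $\mathbf G$ satisfies, for all $\mathbf z\in D$,

$$\bigl|\|\mathbf{Gz}\|_1-\beta n\|\mathbf z\|_2\bigr|+2\sqrt k\|\mathbf{Gz}\|_2\le20\sqrt{nkL}.$$

Put $\zeta=26\sqrt{kL/n}=\eta/20$, $\kappa=1+3\zeta$, and $\mathbf B=\kappa\sqrt k\,\mathbf G/(\beta n)$. For $\mathbf z\in R^r$, write $X=\sqrt k\|\mathbf z\|_2$ and $Y=\|\mathbf z\|_1$. By homogeneity,

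$$\bigl|\|\mathbf{Bz}\|_1-\kappa X\bigr|+2\sqrt k\|\mathbf{Bz}\|_2\le\kappa\zeta(X+Y).\tag{15}$$

Take $\mathbf A=[\mathbf B,-\mathbf I_n]$. Its null vectors are $\mathbf v=(\mathbf z,\mathbf{Bz})$. If $|S|\le k$, then $\|\mathbf v_S\|_1\le\min\{X,Y\}+\sqrt k\|\mathbf{Bz}\|_2$. For $\mathbf z\ne\mathbf 0$, (15) and $\zeta\le1/20$ give

$$\begin{aligned}\|\mathbf v\|_1-2\|\mathbf v_S\|_1&\ge(1-\kappa\zeta)Y+\kappa(1-\zeta)X-2\min\{X,Y\}\\&\ge\bigl(\kappa(1-2\zeta)-1\bigr)\min\{X,Y\}>0.\end{aligned}$$

Thus (2) holds.

Now let $\mathbf z$ consist of the first $r$ entries of $\mathbf t$, and suppose that it has $a>(1+20\zeta)k$ nonzero entries. Since $\zeta\le1/20$, we have $\sqrt{k/a}<1-5\zeta$. Here $X=\sqrt{ka}\le Y=a$, so (15) gives

$$u_{\mathbf t}(\mathbf v)\le-a+\|\mathbf{Bz}\|_1\le a\bigl[-1+\kappa(\sqrt{k/a}+2\zeta)\bigr]<0.$$

Finally, if $\eta k<1$, a recoverable vector with $k+1$ nonzero entries must have one among its last $n$ entries. This has probability at most $(k+1)n/m$. ∎

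## Appendix V: Proof of Theorem 3

Take $C_0$ and $C_1$ to be sufficiently large absolute constants. We first construct a subspace $N_0$ of dimension $r+1$ that satisfies (2) and has the following property:

(P) If $\mathbf t$ has rate $\varepsilon\ge C_1\Phi/m$, then with probability at least $0.98$ some $\mathbf v\in N_0$ has $u_{\mathbf t}(\mathbf v)<0$.

*Case a) $r\ge\sqrt{km}$.* Use the null space from Theorem 2 with $n-1$ sensors. The number of nonzero entries among the first $r+1$ is binomial with mean at least $C_1k$. By Chebyshev's inequality, it exceeds $2k$ with probability at least $0.98$.

*Case b) $r<\sqrt{km}$.* Let $q=\min\{r,\lceil\sqrt{m/k}\rceil\}$ and $b=\lfloor m/(2q)\rfloor$. Since $m\ge C_0k$,

$$b\ge m/(4q)\ge\sqrt{km}/8>2k.$$

Choose $q$ disjoint blocks of $b$ coordinates. On each block, place the vector

$$(b-2k,\ 1,\ \dots,\ 1).\tag{16}$$

Its $k$ largest entries sum to $b-k-1$, and the others sum to $b-k$. Hence its span satisfies (2).

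At least $m/2$ coordinates remain. On them, place a null space of dimension $r+1-q$ from Theorem 2. That theorem applies because the corresponding number of sensors is at least $m/2-\sqrt{km}\ge m/4$. Let $N_0$ be the direct sum of all these spaces. It satisfies (2), because the summands do and have disjoint supports.

Suppose that, in some block, the first entry of $\mathbf t$ is nonzero and at least $k$ other entries have the same sign. Let $\mathbf v$ be (16) multiplied by that sign. Then

$$u_{\mathbf t}(\mathbf v)\le-(b-2k)-k+(b-1-k)=-1.$$

In the present case $\Phi\ge m/q$, so $\varepsilon\ge C_1/q$. Some block therefore has a nonzero first entry with probability at least $1-e^{-C_1}$. Condition on the first such block and on the sign of that entry. The number of other entries in the block with this sign is binomial, with mean

$$\frac{(b-1)\varepsilon}2\ge\frac{C_1m}{16q^2}\ge\frac{C_1k}{64}.$$

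Chebyshev's inequality now gives (P).

*Normalization.* Let $\mathbf A_0$ be an $(n-1)\times m$ matrix with null space $N_0$, and let $R$ exceed all its column norms. Append a row $\mathbf a^T$ with entries

$$a_i=\pm\bigl(R^2-\|\mathbf A_0\mathbf e_i\|_2^2\bigr)^{1/2}.$$

The vectors obtained from all choices of signs span $R^m$, so some choice makes the rank $n$. Divide the resulting matrix by $R$ to obtain $\mathbf A$. Its columns have unit norm, and its null space $N=N_0\cap\mathbf a^\perp$ satisfies (2).

Let $j=\lceil4C_1\Phi\rceil$. It suffices to show that $J(\mathbf A)<j$, which is immediate if $j>m$. Otherwise, let $\mathbf t$ have rate $j/m$. Assign each nonzero entry independently and uniformly to one of four vectors $\mathbf t^1,\dots,\mathbf t^4$. Each has rate $j/(4m)$, and their joint distribution is unchanged when any one of them is negated.

For every sign vector $\mathbf d$ that admits one, choose $\mathbf v(\mathbf d)\in N_0$ with $u_{\mathbf d}(\mathbf v(\mathbf d))<0$, such that $\mathbf v(-\mathbf d)=-\mathbf v(\mathbf d)$. By (P), all four vectors $\mathbf v(\mathbf t^i)$ exist with probability at least $0.92$. Given this event, the four numbers $\mathbf a^T\mathbf v(\mathbf t^i)$ are all positive or all negative with probability at most $1/8$.

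In every other case, a convex combination $\mathbf v$ of the four vectors lies in $N$. By (3) and convexity, $u_{\mathbf t}(\mathbf v)<0$. Hence $Q(j/m)\le0.08+0.125$, and (5) gives $p_j\le0.41$. Thus $J(\mathbf A)<j$. ∎
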